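# Anonymous Delays Against Stochastic Bandits: The Price of Not Knowing the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with delayed anonymous feedback, the user sees only the total reward that arrives in each round. Known algorithms with logarithmic regret either need a bound on the delay or can pay a penalty exponential in it. We determine the cost of not knowing this bound. Let $K$ be the number of arms and $\sigma$ the largest number of rewards in transit. For arbitrary delays that do not depend on the arms pulled, we give a parameter-free algorithm with regret $\mathcal O(\sum_i\Delta_i^{-1}\log T+K\sigma\log\sigma)$. We also construct an attack showing that the additive term cannot be improved, although $\mathcal O(K\sigma)$ is achievable when $\sigma$ is known. If delays may depend on the arm, no additive term polynomial in $\sigma$ is possible.

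**Index Terms:** Stochastic bandits, delayed anonymous feedback, action-manipulation attack, unknown delay.

## I. Introduction

In advertising and medical treatment, the effect of an action often appears late and mixed with the effects of other actions. Pike-Burke et al. [2] modeled this as a stochastic bandit in which rewards are delayed and the user observes only the sum of the current arrivals. This paper asks whether the user must be told how long the delays are.

When each reward names the arm that produced it, no such knowledge is needed. Write $\Lambda(T)=\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T$ for the usual regret scale. For i.i.d. delays $\tau$, [3] obtains regret $\mathcal O(\Lambda(T)+K\,\mathbb E\tau)$, and [4] replaces the additive term by the median delay. Recent work [5] handles arbitrary arm-independent delays, even in linear bandits, at an additive cost $\mathcal O(\sigma)$.

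Much less is known under anonymity. The ODAAF algorithm of [2] has worst-case regret $\mathcal O(\sqrt{KT\log K}+K\,\mathbb E\tau\log T)$, but it takes $\mathbb E\tau$ as an input, and its refinements need more information still. The extension in [6] to rewards spread over several rounds also needs the length of the spread. The ARS-UCB algorithm of [7] needs no delay information and has regret $\mathcal O(\Lambda(T))$ plus a delay-dependent constant. We show below that this constant can be exponential even for a fixed delay. Adversarial rewards, which we do not consider, are studied in [8]. To our knowledge, it has remained open whether logarithmic regret is compatible with a polynomial penalty for an unknown delay.

Our setting resembles the action-manipulation attack of Liu and Lai [1], in which the user credits to its chosen arm a genuine reward from another arm. An anonymous delay has the same effect. Two observations in [1] limit such an attacker. First, it can shift an empirical mean by at most a multiple of its cost divided by the number of pulls. Their MOUCB algorithm adds this maximum offset to the index, and therefore needs a bound on the cost. Second, because it can only pass on genuine rewards, it cannot move estimates in every direction. This is why their attack fails when the target is the worst arm.

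For delays, the first observation solves the problem when $\sigma$ is known. The second has an analogue that does not involve $\sigma$ at all: at any given moment, pulling a better arm cannot lower the expected observation. A delay can therefore make the best arm look worse than another only by guessing when each is pulled. We build an algorithm that makes this guess very unlikely with few pulls, and an attack showing that fewer pulls do not suffice. The resulting terms added to $\mathcal O(\Lambda(T))$ are as follows.

| Setting | Additive term | Result |
|---|---|---|
| $\sigma$ known | $\mathcal O(K\sigma)$ | Proposition 1 |
| $\sigma$ unknown, arm-independent delays | $\Theta(K\sigma\log\sigma)$ | Corollary 1, Theorem 3 |
| $\sigma$ unknown, arm-dependent delays | $\exp(\Omega(\sqrt\sigma))$ | Theorem 2 |

Several ingredients have precedents. Bounding the error of a block of pulls by the rewards in transit appears in [2], [7]. Retesting discarded arms at random times appears in [11], our test is a randomization test in the sense of Fisher [12], and doubly exponential schedules are familiar from [13]. Randomization also protects against unknown reward corruption [9], [10]. Those guarantees do not apply here, since a delay of a single round can corrupt every observation.

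Section II sets up the model. Section III gives the attacks and lower bounds, Section IV gives the algorithm, and Section V concludes. Proofs appear in the appendices.

## II. Model

There are $K\ge2$ arms. Arm $i$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Fix an optimal arm $i_O$ and let $\Delta_i=\mu_{i_O}-\mu_i$. In round $t$ the user pulls an arm, which generates a reward $r_t$. If $N_i(T)$ counts the pulls of arm $i$, the pseudo-regret is
$$\bar R(T)=\sum_i\Delta_i\,\mathbb E N_i(T).$$

A *delay schedule* is an array $\pi_{s,t}\ge0$, $t\ge s$, with $\sum_t\pi_{s,t}\le1$. At the end of round $t$ the user observes only
$$X_t=\sum_{s\le t}\pi_{s,t}\,r_s.$$
An ordinary delay $\tau_s$ corresponds to $\pi_{s,s+\tau_s}=1$. The *backlog* at time $t$ is
$$b_t=\sum_{s\le t}\Big(1-\sum_{u=s}^{t}\pi_{s,u}\Big).$$
A schedule has backlog at most $\sigma$ if $b_t\le\sigma$ for all $t$. This holds, for example, when no delay exceeds $\sigma$.

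The schedule is unknown to the user. It may be chosen with knowledge of the algorithm and the reward distributions, but it is fixed before play. A random schedule independent of the rewards and of the user's randomness is handled by conditioning. This includes the i.i.d. delays of [2].

Logarithms are natural unless a base is shown, and $\log^+x=\max\{0,\log x\}$. The letter $C$ denotes absolute constants that may change from line to line.

A *block* is a run of pulls of one arm whose length is fixed when it starts. Its *score* is the sum of the observations made during it. The next lemma gives the counterparts of the two observations from [1].

**Lemma 1.** Let $S$ be the score of a block of arm $i$ on the rounds $B=\{t+1,\dots,t+n\}$.

(i) $\big|S-\sum_{s\in B}r_s\big|\le\max\{b_t,b_{t+n}\}$.

(ii) There are numbers $\phi$ and $\kappa\ge0$, determined by $B$, the schedule and $r_1,\dots,r_t$, and not depending on $i$, such that for either sign and all $w>0$,
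$$\mathbb P\big(\pm(S-\phi-\kappa\mu_i)\ge w\ \big|\ \text{past}\big)\le e^{-2w^2/n}.$$

*Proof.* See Appendix A.

When $\sigma$ is known, part (i) gives a block version of MOUCB. Give each arm one block of length one. Afterwards choose the arm with the largest index
$$\frac Sn+\sqrt{\frac{2\log T}{n}}+\frac{\sigma}{n},$$
where $S$ and $n$ refer to its latest block, and play it for a block of length $2n$.

**Proposition 1.** If $T\ge2$ and the backlog is at most $\sigma$, this rule has $\bar R(T)=\mathcal O(\Lambda(T)+K\sigma)$.

*Proof.* See Appendix B.

## III. Delay Attacks and Cost Analysis

### A. Attack on ARS-UCB

ARS-UCB [7] plays the arm maximizing $\min\{1,\hat s_i+\sqrt{\alpha\log t/N_i}\}$, breaking ties toward fewer pulls. Here $\alpha>4$ is a constant and $\hat s_i$ is the average observation during pulls of $i$. With the recommended setting, the $k$th block of an arm has length $k^2$.

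**Proposition 2.** For infinitely many $d$, there are a two-armed instance with gap $1/2$ and constant delay $d$, and a horizon $T=e^{\Theta(d)}$, on which ARS-UCB has regret $\Omega(T)$.

*Proof.* See Appendix C.

### B. Attack strategy against any algorithm

The attacker wants the user to settle on the target arm 1 while another arm is better. It hides small experiments on the better arm among random fluctuations of the backlog. It must guess the times of large experiments.

Let $n=\lfloor\sigma/2\rfloor$. Arm $j$ pays $(a_j+\zeta)/12$, where $\zeta$ is a fresh fair bit in each round. In instance $\mathcal I_1$, we set $a_1=10$ and $a_j=9$ for $j\ne1$. For $i\ne1$, instance $\mathcal I_i$ differs only in having $a_i=11$. In this construction, rewards and observations are measured in units of $1/12$.

Divide time into *windows* of $n$ rounds. A sequence of integers $0\le h_k\le n/2$ and a finite set $G$ define a schedule as follows.

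- The first $h_k$ rewards of window $k$ are held back. The others are delivered in its last round.
- If $k\notin G$, the held rewards are delivered in the last round of window $k+1$. If $k\in G$, they are delivered after the horizon.

The backlog is at most $(3+|G|)n/2$. Draw the $h_k$ independently, giving probability $n^{-4}$ to each of $1,\dots,\lfloor n/2\rfloor$ and the remaining probability to $0$. Let $\mathbb P_1$ be the law of the play under $\mathcal I_1$ with $G=\emptyset$, and let $\mathbb P_{i,G}$ be its law under $\mathcal I_i$ with the set $G$.

Let $y_k$ be the observation at the end of window $k$. The pulls in window $k$ are determined by $y_1,\dots,y_{k-1}$ and the user's random seed.

Fix $i\ne1$ and let $M_k$ be the number of pulls of $i$ in window $k$. The following recursion, used only in the analysis, tracks the excess reward that must be hidden. Start from $q_0=0$ and put
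$$z_k=q_{k-1}+2M_k.$$
Call window $k$ *idle* if $z_k=0$ and *heavy* if $z_k>\sqrt n$.

- In a heavy window, let $\tilde h_k$ be the largest number of initial pulls whose total mean under $\mathcal I_i$ is at most $z_k-\sqrt n$, and let $v_k$ be that total. In other windows put $\tilde h_k=v_k=0$.
- If $v_k>2n$, call the window *marked* and put $q_k=0$. Otherwise put $q_k=v_k$.

We have $z_k\le4n$, and every pull has mean between $9.5$ and $11.5$. Hence, for large $n$,
$$\tilde h_k\le n/2,\qquad 0\le z_k-v_k\le2\sqrt n.\tag{1}$$
If the first $W$ windows contain $N$ pulls of $i$, summing the recursion gives
$$2N=\sum_{k\le W}(z_k-v_k)+\sum_{k\le W\text{ marked}}v_k+q_W.$$
A non-idle window either contains a pull of $i$ or follows a heavy window. Among the first $W$ windows we therefore have
$$\#\text{heavy}\le\frac{2N}{\sqrt n},\qquad\#\text{marked}\le\frac Nn,\qquad\#\text{non-idle}\le2N.\tag{2}$$

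### C. Cost analysis

Fix $W$ with $nW\le T$. Let $\mathcal E$ be the event that $N_i(nW)\le n\log n$ and that, in every non-idle window $k\le W$,

- $h_k=0$, and
- the sum of the delivered bits is within $\sqrt n\log n$ of half their number.

Let $\Gamma$ be the set of marked windows up to $W$. The next lemma says that once $\Gamma$ has been guessed, everything else can be hidden cheaply.

**Lemma 2.** For all large $n$ and every finite $G$,
$$\mathbb P_{i,G}\big(N_i(nW)\le n\log n\big)\ \ge\ e^{-C\sqrt n\log^3n}\ \mathbb P_1(\mathcal E,\ \Gamma=G).$$

*Proof.* See Appendix D.

By (2), each mark costs the user $n$ pulls of a suboptimal arm. Unless there are order $\log n$ marks, there is a time scale at which $\Gamma$ is too easy to guess.

**Theorem 1.** There are absolute constants $c,\sigma_0>0$ with the following property. Let $K\ge2$, $\sigma\ge\sigma_0$ and $T\ge e^\sigma$. For every algorithm, there are an instance with nonzero gaps at least $1/12$ and a schedule of ordinary delays such that one of the following holds:

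(a) the backlog is at most $\sigma$ and $\bar R(T)\ge cK\sigma\log\sigma$;

(b) the backlog is at most $\sigma\log\sigma$ and $\bar R(T)\ge\exp(\sigma^{2/3})$.

*Proof.* See Appendix E.

**Corollary 1.** Fix $K$ and a constant $A$. Suppose an algorithm, which may know $T$ but not $\sigma$, guarantees
$$\bar R(T)\le A\,\Lambda(T)+Kf(\sigma)$$
whenever the backlog is at most $\sigma$, where $f$ grows at most polynomially. Then $f(\sigma)\ge\frac c2\,\sigma\log\sigma$ for all large $\sigma$.

Indeed, take $T=\lceil e^\sigma\rceil$. On the instances of Theorem 1 we have $\Lambda(T)\le12K(\sigma+1)$. For large $\sigma$ the guarantee excludes (b), and (a) gives the claim.

### D. Attacks when the delay depends on the arm

The model of [7] lets each arm spread its reward in its own way. Lemma 1(ii) then fails, and the penalty cannot be polynomial.

**Theorem 2.** For every integer $D\ge10^4$ there are two two-armed instances with gap $1/4$, as follows. The first has no delay and does not depend on $D$. The second has arm-dependent spreading over at most $D$ rounds. For $T\ge D$, every algorithm with regret at most $\sqrt D/800$ on the first has regret at least $T/10$ on the second.

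*Proof.* See Appendix F.

Thus an algorithm with logarithmic regret in the absence of delay has linear regret on the second instance at a horizon $\exp(\Omega(\sqrt D))$.

## IV. Robust Algorithm and Regret Analysis

### A. Robust bandit algorithm

The algorithm keeps a leader and audits the other arms by placing their blocks at random among the leader's blocks. An arm is suspended only if a threshold fixed in advance separates all of its scores from all of the leader's scores. The more leader blocks an audit contains, the stronger the evidence and the longer the suspension. Trying block lengths in increasing order removes the need to know $\sigma$.

**Algorithm 1: Randomized audits.**

Initially arm 1 is the leader $\ell$ and no arm is suspended. In epoch $m=1,2,\dots$:

1. Let $\mathcal S$ consist of the arms other than $\ell$ that are not suspended.
2. For $j=0,\dots,m-1$, run an *audit* with $n=4^j$, $g=m-j$ and $w=3\sqrt{ng}$. All its blocks have length $n$.
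   - (a) Play one block of $\ell$ and one block of each $i\in\mathcal S$. Let $\vartheta_i$ be the average of the scores of $i$ and $\ell$.
   - (b) Make 11 independent passes. Each pass plays $2^g$ blocks of $\ell$ and one block of each $i\in\mathcal S$, in uniformly random order.
   - (c) Suspend $i\in\mathcal S$ if, in step (b), all its scores are at most $\vartheta_i-w$ and all scores of $\ell$ are at least $\vartheta_i+w$. It leaves $\mathcal S$ at once and stays suspended through epoch $m+g$.
3. Hold an *election*: play one block of length $4^m$ for each arm in $\mathcal S\cup\{\ell\}$. An arm with the highest score becomes the leader.

The algorithm uses neither $T$ nor any information about the delays.

In epoch $m$ the leader is pulled at most $\sum_{j<m}(1+11\cdot2^{m-j})4^j+4^m\le13\cdot4^m$ times, and any other arm at most $5\cdot4^m$ times. An arm suspended at or before audit $j$ is pulled at most $16\cdot4^j$ times in that epoch. In particular, epoch $m$ ends by round $18K4^m$.

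### B. Regret analysis

To cover unbounded random delays, we assume only that
$$b_t\le\sigma+2\log^+(t/K)\quad\text{for all }t.\tag{3}$$
The backlog up to the end of epoch $m$ is then at most $\sigma+9m$.

The first lemma does not need even this assumption. It shows that audits are safe when their blocks are far shorter than the delay.

**Lemma 3.** Under any schedule, the conditional probability, given the past, that an audit with parameter $g$ suspends $i_O$ is at most $2^{-10g}$.

*Proof.* See Appendix G.

Fix an arm $i$ with $\Delta=\Delta_i>0$ and put $C_0=2^{20}$. Call an epoch *good* if its leader has gap at most $\Delta/2$. Let $m_0$ be the least integer with
$$4^{m_0}\ge C_0\Big(\frac\sigma\Delta+\frac{\log K}{\Delta^2}\Big).$$

**Lemma 4.** For every integer $x\ge1$, epoch $m_0+x$ is good with probability at least $1-3\cdot8^{-x}$.

*Proof.* See Appendix H.

For an integer $x\ge1$, let $j(x)$ be the least integer with
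$$4^{j(x)}\ge C_0\max\Big\{\frac\sigma\Delta,\frac{x}{\Delta^2}\Big\},$$
and put $j_0=j(1)$.

**Lemma 5.** In epoch $j_0+x$, audit $j(x)$ exists and has $x/2\le g\le x$. If the epoch is good and $i\in\mathcal S$ when this audit begins, the audit suspends $i$ with conditional probability at least $1-8^{-x}$.

*Proof.* See Appendix I.

Each such suspension multiplies $x$ by at least $3/2$. There are $\mathcal O(\log T)$ epochs, so this happens only $\mathcal O(\log\log T)$ times.

**Theorem 3.** Under (3), Algorithm 1 satisfies, for all $T\ge16$ and every suboptimal arm $i$,
$$\Delta_i\,\mathbb EN_i(T)\le C\left(\frac{\log(K+T\Delta_i^2)}{\Delta_i}+\sigma\log\log T\right).\tag{4}$$
In particular, for $T\ge\max\{K,16\}$,
$$\bar R(T)=\mathcal O\Big(\Lambda(T)+K\sigma\min\{\log\log T,\ \log(2+\sigma)\}\Big).\tag{5}$$

*Proof.* See Appendix J.

This matches Corollary 1 in both $K$ and $\sigma$. Since that corollary uses $T\approx e^\sigma$, the factor $\log\log T$ cannot be replaced by $o(\log\log T)$ either.

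**Corollary 2.** Suppose the delays are i.i.d. with an unknown finite mean $d$, as in [2]. For $T\ge\max\{K,16\}$, Algorithm 1 satisfies
$$\bar R(T)=\mathcal O\Big(\min\{\Lambda(T),\sqrt{KT\log K}\}+K(d+\log K)\log\log T\Big).$$

*Proof.* See Appendix K.

Compared with the worst-case bound of ODAAF under a first-moment assumption, the coefficient of $Kd$ falls from $\log T$ to $\log\log T$, and $d$ is no longer an input.

## V. Conclusion

Our analysis separates what a delay can always do, which is to shift an estimate, from what it can do only by guessing, which is to reverse a randomized comparison. This yields an algorithm that needs no delay information and has the optimal additive penalty $\Theta(K\sigma\log\sigma)$ for arbitrary arm-independent delays. Our matching lower bound uses time-varying delays, and we do not know whether the factor $\log\log T$ is needed in the special case of i.i.d. delays. We have not optimized the constants.

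## Appendix A: Proof of Lemma 1

The undelivered reward $O_t=\sum_{s\le t}(r_s-X_s)$ lies in $[0,b_t]$, and $S=\sum_{s\in B}r_s+O_t-O_{t+n}$. This proves (i).

For (ii), let $\kappa_s=\sum_{u\in B,\,u\ge s}\pi_{s,u}\in[0,1]$. Then $S=\phi+\sum_{s\in B}\kappa_sr_s$ with $\phi=\sum_{s\le t}\kappa_sr_s$. Take $\kappa=\sum_{s\in B}\kappa_s$ and apply Hoeffding's inequality. ∎

## Appendix B: Proof of Proposition 1

There are at most $T$ blocks. By Hoeffding's inequality and Lemma 1(i), with probability at least $1-2T^{-3}$ every completed block satisfies
$$|S/n-\mu_i|\le\sqrt{2\log T/n}+\sigma/n.$$
On this event the index of $i_O$ is always at least $\mu_{i_O}$. So a block of arm $i$ of length $n$ is followed by another only if
$$n\le\max\{32\log T/\Delta_i^2,\ 4\sigma/\Delta_i\}.$$
The lengths double, so $N_i(T)$ is at most four times this quantity. Multiply by $\Delta_i$ and sum. ∎

## Appendix C: Proof of Proposition 2

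Let $F_k=1^2+\dots+k^2$ and $d=2F_k$, with $k$ large. The first $d$ observations are zero on every instance. During them the algorithm always chooses an arm with the fewest pulls, so after round $d$ each arm has completed $k$ blocks. Name the arms so that the next block goes to arm 1 with probability at least $1/2$, and condition on this event. Let arm 1 always pay $1/2$ and arm 2 always pay $1$.

All later observations are at least $1/2$. From the end of that block onward, we therefore have $\hat s_1\ge1/(2k+2)$. Until arm 2 is played again, its index is at most $\sqrt{2\alpha\log t/d}$. For $t\le2d$ this is $\mathcal O(k^{-3/2}\sqrt{\log k})$, so arm 2 is not played in rounds $d+1,\dots,2d$.

After round $2d$ we have $\hat s_1\ge1/3$. Arm 2 is then not played while $\log t<d/(18\alpha)$. Take $T=\lfloor e^{d/(20\alpha)}\rfloor$. ∎

## Appendix D: Proof of Lemma 2

Fix the user's seed. Given $h=(h_k)_{k\le W}$, different windows deliver disjoint sets of bits. So under $\mathbb P_1$ the pair $(h,y)$ has probability
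$$\prod_{k\le W}\mathbb P(h_k)\,f_k(y_k).$$
Here $f_k$ is an integer translate of a binomial law with success probability $1/2$, determined by $h$ and $y_1,\dots,y_{k-1}$.

Take $(h,y)$ in $\mathcal E\cap\{\Gamma=G\}$. Define $h'_k=\tilde h_k$ in non-idle windows and $h'_k=h_k$ in idle windows. The non-idle windows are determined by $y$, and $h$ vanishes on them, so $(h,y)\mapsto(h',y)$ is injective. The pulls are unchanged, so every image satisfies $N_i(nW)\le n\log n$.

Under $\mathbb P_{i,G}$, the pair $(h',y)$ has probability $\prod_k\mathbb P(h'_k)f'_k(y_k)$, with $f'_k$ defined in the same way. By (1), all binomials involved have between $n/2$ and $3n/2$ trials.

For such a binomial mass function $\beta$ with $n'$ trials, $\beta(x+1)/\beta(x)=(n'-x)/(x+1)$. For large $n$ this gives
$$\frac{\beta(x\pm1)}{\beta(x)}\ge e^{-C\log n/\sqrt n}\quad\text{if }|x-n'/2|\le2\sqrt n\log n.\tag{6}$$
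The mode has mass at least $1/(n'+1)$. Applying (6) repeatedly from the mode gives
$$\beta(x)\ge e^{-C\log^2n}\quad\text{in the same range}.\tag{7}$$

*Idle windows.* If window $k$ is idle, it contains no pull of $i$, and $h'_k=h_k$. If window $k-1$ is also idle, it passes on the same rounds under both laws, none of them pulls of $i$. If window $k-1$ is not idle, it passes on nothing under either law, because $h_{k-1}=0$ and $q_{k-1}=0$. Hence $f'_k=f_k$.

*Non-idle windows.* The mean of $f'_k$ exceeds that of $f_k$ by $q_{k-1}+2M_k-v_k$, which lies in $[0,2\sqrt n]$ by (1). On $\mathcal E$, the value $y_k$ is thus within $2\sqrt n\log n$ of both means. There are two cases.

- If neither $k$ nor $k-1$ is heavy, then $f'_k$ is $f_k$ translated by $2M_k$. By (6), $f'_k(y_k)\ge f_k(y_k)\,e^{-CM_k\log n/\sqrt n}$.
- Otherwise, (7) gives $f'_k(y_k)\ge e^{-C\log^2n}f_k(y_k)$. By (2), there are at most $4\sqrt n\log n$ such windows.

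Finally, $h'_k\ne h_k$ only in heavy windows, and there $\mathbb P(h'_k)\ge n^{-4}\,\mathbb P(h_k)$.

Since $\sum_kM_k\le n\log n$, the product of all these ratios is at least $e^{-C\sqrt n\log^3n}$. Sum over $(h,y)$ and average over the seed. ∎

## Appendix E: Proof of Theorem 1

Take $c=10^{-5}$, let $\sigma$ be large, and suppose (a) never holds. Every schedule with $G=\emptyset$ has backlog at most $\sigma$, so the regret under $\mathbb P_1$ is at most $cK\sigma\log\sigma$. Some $i\ne1$ therefore satisfies
$$\mathbb E_1N_i(T)\le24c\,\sigma\log\sigma\le10^{-3}\,n\log n.\tag{8}$$

*Choosing a time scale.* Let $J=\lfloor\frac14\log n\rfloor$. For $1\le j\le J$, put $L_j=2^jn^{0.7}$ and $W_j=\lfloor e^{L_j}\rfloor$. Then $L_J\le n^{0.9}$, so $nW_J\le T$. Since the $L_j$ double, every $k\ge1$ satisfies
$$\sum_{j:\,k\le W_j}\frac{\log k}{L_j}\le2.$$
By (2) and (8), the expected number of marked windows up to $W_J$ is at most $10^{-3}\log n$. As $J\ge\frac15\log n$, some $j$ satisfies
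$$\mathbb E_1\sum_{k\le W_j\text{ marked}}\log k\ \le\ L_j/100.$$
Set $L=L_j$ and $W=W_j$. By Markov's inequality, $\prod_{k\in\Gamma}k\le e^{L/8}$ with probability at least $0.92$.

*The event $\mathcal E$.* By (8), $N_i(T)\le n\log n$ with probability at least $0.999$. In that case there are at most $2n\log n$ non-idle windows, by (2).

Whether a window is idle is determined before it starts. At that time $h_k$ and all undelivered bits are independent of what has been observed. By Hoeffding's inequality, each non-idle window violates the conditions of $\mathcal E$ with conditional probability at most $n^{-3}+2e^{-\log^2n}$. A union bound over the first $\lfloor2n\log n\rfloor$ non-idle windows gives $\mathbb P_1(\mathcal E)\ge0.99$.

*Guessing the marks.* The number of finite sets $G$ of positive integers with $\prod_{k\in G}k\le e^{L/8}$ is at most
$$e^{L/4}\sum_G\prod_{k\in G}k^{-2}=e^{L/4}\prod_{k\ge1}(1+k^{-2})\le4e^{L/4}.$$
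So some fixed $G$ satisfies $\mathbb P_1(\mathcal E,\Gamma=G)\ge e^{-L/4}/8$. By (2), this set has $|G|\le\log n$.

Since $L\ge2n^{0.7}$, the exponent $C\sqrt n\log^3n$ in Lemma 2 is at most $L/8$ for large $n$. Hence
$$\mathbb P_{i,G}\big(N_i(nW)\le n\log n\big)\ge e^{-3L/8}/8.$$
Arm $i$ is optimal in $\mathcal I_i$, so the regret under $\mathbb P_{i,G}$ is at least
$$\frac{nW-n\log n}{96}\,e^{-3L/8}\ \ge\ e^{L/2}\ \ge\ \exp(\sigma^{2/3}).$$
Some realization of $(h_k)$ has at least this regret. Its backlog is at most $(3+\log n)n/2\le\sigma\log\sigma$, so (b) holds. ∎

## Appendix F: Proof of Theorem 2

Let $\zeta$ have density $f(x)=8\sin^2(4\pi x)$ on $[0,1/4]$, drawn afresh in each round. In both instances, arm 1 pays $1/4+\zeta$ immediately and arm 2 pays $\zeta$ immediately. In the second instance, each pull of arm 2 pays a further $1/(2D)$ in each of the next $D$ rounds.

Put $M=\lceil\sqrt D/50\rceil\le\sqrt D/30$. In the first instance, Markov's inequality gives $\mathbb P(N_2(T)<M)\ge3/4$. Modify the algorithm so that it stops using arm 2 after $M$ pulls. This leaves the probability of $\{N_2(T)<M\}$ unchanged in both instances.

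Given the past, the two laws of $X_t$ differ by a shift $s_t\in[0,M/(2D)]$. On every path $\sum_ts_t\le M/2$, so $\sum_ts_t^2\le M^2/(4D)$. Since $\|(\sqrt f)'\|_2^2=16\pi^2$, the Hellinger affinity of step $t$ satisfies
$$\rho_t=\int\sqrt{f(x)f(x-s_t)}\,dx\ge1-8\pi^2s_t^2.$$
The affinity $\rho$ of the whole interaction is the expectation of $\prod_t\rho_t$ under the process whose conditional densities are the normalized geometric means of the two laws. Hence $\rho\ge1-2\pi^2M^2/D$, and the total variation distance is at most $\sqrt{2(1-\rho)}\le2\pi/30<1/4$.

In the second instance we therefore have $\mathbb P(N_2(T)<M)\ge1/2$, and the regret is at least $(T-M)/8\ge T/10$. ∎

## Appendix G: Proof of Lemma 3

We may assume $i_O\in\mathcal S$. Condition on the history before step (b), which fixes $\vartheta=\vartheta_{i_O}$, and on the placement of all arms other than $i_O$ and $\ell$. There remain $11(2^g+1)$ positions. Their labels $\lambda_k\in\{i_O,\ell\}$ form a sequence that is uniform over $(2^g+1)^{11}$ possibilities. Generate the rewards from a table indexed by round and arm, independent of the labels.

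Let $\phi_k,\kappa_k$ be the numbers given by Lemma 1(ii) at position $k$. Define
$$\lambda_k^*=\begin{cases}i_O&\text{if }\phi_k+\kappa_k\mu_{i_O}<\vartheta,\\ \ell&\text{otherwise.}\end{cases}$$
Let $\mathcal N$ be the event that some block of $i_O$ scores at least $w$ below its conditional mean, or some block of $\ell$ scores at least $w$ above its conditional mean. By Lemma 1(ii),
$$\mathbb P(\mathcal N)\le11(2^g+1)e^{-18g}\le\tfrac12\,2^{-10g}.$$

Suppose $i_O$ is suspended and $\mathcal N$ does not occur. If $\lambda_k=i_O$, then $\phi_k+\kappa_k\mu_{i_O}<\vartheta$. If $\lambda_k=\ell$, then, because $\kappa_k\ge0$,
$$\phi_k+\kappa_k\mu_{i_O}\ge\phi_k+\kappa_k\mu_\ell>\vartheta.$$
Thus $\lambda_k=\lambda_k^*$ for every $k$.

For a fixed reward table, $\lambda_k^*$ is a function of $\lambda_1,\dots,\lambda_{k-1}$. At most one label sequence satisfies all these equations, and it has probability at most $(2^g+1)^{-11}\le\frac12\,2^{-10g}$. Adding $\mathbb P(\mathcal N)$ finishes the proof. ∎

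## Appendix H: Proof of Lemma 4

*The optimal arm rarely misses many elections.* A suspension with parameter $g$ removes an arm from $g+1\le2g$ elections. Suppose $i_O$ misses $u$ specified consecutive elections. They are then covered by back-to-back suspensions with parameters $g_1,\dots,g_k$, whose sum $s$ is at least $u/2$.

There are $2^{s-1}$ sequences of positive integers with sum $s$. For each, there are at most $g_1+1\le2^s$ choices for the epoch of the first suspension, and this choice determines all the audits involved. By Lemma 3, the probability of missing these $u$ elections is at most
$$\sum_{s\ge u/2}2^{2s-1}\,2^{-10s}\le16^{-u}.\tag{9}$$

*Late elections are accurate.* For $z\ge0$, put $v=m_0+z$ and $\epsilon_z=\frac\Delta{16}(\frac34)^z$. Call election $v$ accurate if every candidate's score, divided by $4^v$, is within $\epsilon_z$ of its mean. The offset in Lemma 1(i) contributes at most
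$$\frac{\sigma+9v}{4^v}\le\frac{\sigma}{4^v}+\frac9{2^v}\le\frac{\Delta}{2^z}\Big(\frac1{C_0}+\frac9{\sqrt{C_0\log2}}\Big)\le\frac{\epsilon_z}2.$$
By Hoeffding's inequality, the election is inaccurate with probability at most
$$2Ke^{-4^v\epsilon_z^2/2}\le2K^{1-2048(9/4)^z}\le2^{-12(z+1)}.\tag{10}$$

*Conclusion.* Let $y=\lfloor x/4\rfloor$ and consider elections $m_0+y,\dots,m_0+x-1$. By (9), $i_O$ misses all of them with probability at most $16^{-3x/4}=8^{-x}$. By (10), one of them is inaccurate with probability at most $2\cdot2^{-12(y+1)}\le2\cdot8^{-x}$.

Otherwise $i_O$ takes part in an accurate election $m_0+z$, whose winner has gap at most $2\epsilon_z$. The current leader is always a candidate, so each later election $m_0+z'$ increases the leader's gap by at most $2\epsilon_{z'}$. The leader of epoch $m_0+x$ thus has gap at most $2\sum_{z\ge0}\epsilon_z=\Delta/2$. ∎

## Appendix I: Proof of Lemma 5

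We have $j_0\le j(x)\le j_0+\lceil\log_4x\rceil\le j_0+x/2$. So $g=j_0+x-j(x)$ is a positive integer in $[x/2,x]$.

Put $j=j(x)$ and $n=4^j$. The definition of $j(x)$ gives
$$\sigma\le\frac{n\Delta}{C_0},\qquad g\le\frac{n\Delta^2}{C_0},\qquad j\le\sqrt n\le\frac{n\Delta}{\sqrt{C_0}}.$$
Hence the backlog is at most $\sigma+9(j+g)\le n\Delta/32$, and $w\le n\Delta/8$.

The audit contains at most $24\cdot2^x$ blocks of $i$ or $\ell$. By Lemma 1(i) and Hoeffding's inequality, all their scores are within $n\Delta/16$ of $n\mu_i$ or $n\mu_\ell$, respectively, except with probability
$$48\cdot2^x\,e^{-n\Delta^2/512}\le48\cdot2^x\,e^{-2048x}\le8^{-x}.$$
When the scores are this close, $\vartheta_i$ is within $n\Delta/16$ of $n(\mu_i+\mu_\ell)/2$. Since $\mu_\ell-\mu_i\ge\Delta/2$, every score of $i$ is at most $\vartheta_i-n\Delta/8$ and every score of $\ell$ is at least $\vartheta_i+n\Delta/8$. So $i$ is suspended. ∎

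## Appendix J: Proof of Theorem 3

We count the pulls of $i$ in all epochs that begin by round $T$. They fall into four groups.

1. Epochs $m\le j_0$ contribute $\mathcal O(4^{j_0})$ pulls.

2. By Lemma 4, epochs that are not good contribute in expectation at most
$$\sum_m13\cdot4^m\min\{1,\ 3\cdot8^{m_0-m}\}=\mathcal O(4^{m_0}).$$

3. In a good epoch, $i$ is not the leader. By Lemma 5, good epochs $j_0+x$ in which $i$ survives audit $j(x)$ contribute in expectation at most
$$\sum_{x\ge1}5\cdot4^{j_0+x}\,8^{-x}=\mathcal O(4^{j_0}).$$

4. In every remaining epoch $j_0+x$ in which $i$ is pulled, it is suspended at or before audit $j(x)$. It is then pulled at most $16\cdot4^{j(x)}=\mathcal O(\sigma/\Delta+x/\Delta^2)$ times and stays suspended for at least $x/2$ further epochs.

Successive values of $x$ in the last group grow by a factor of at least $3/2$. Epoch $m$ begins by round $T$ only if $4^{m-1}\le T$, so these values are at most $\log_4(T\Delta^2)$. There are therefore $\mathcal O(\log\log T)$ of them, and their sum is $\mathcal O(\log^+(T\Delta^2))$.

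Both $4^{j_0}$ and $4^{m_0}$ are $\mathcal O(\sigma/\Delta+\Delta^{-2}\log K)$. Adding the four contributions proves (4).

For (5), sum over the arms and use
$$\sigma\log\log T\le\log T+\sigma\log(2+\sigma),$$
which follows from $\log u\le u$ with $u=\log T/(2+\sigma)$. The extra $\log T$ for each suboptimal arm is absorbed by $\Lambda(T)$. ∎

## Appendix K: Proof of Corollary 2

The backlog $b_t$ is a sum of independent indicators with total mean at most $d$, so $\mathbb Ee^{b_t}\le e^{2d}$. Let $\Sigma=\sup_t(b_t-2\log t)\ge0$. Then
$$\mathbb Ee^\Sigma\le e^{2d}\sum_tt^{-2},$$
and Jensen's inequality gives $\mathbb E\Sigma\le2d+1$.

Given the delays, (3) holds with $\sigma=\Sigma+2\log K$. The bound (4) is linear in $\sigma$, so averaging it over the delays proves the bound with $\Lambda(T)$.

For the other bound, let $\Delta_0=\sqrt{K\log K/T}$. Arms with gap at most $\Delta_0$ contribute at most $T\Delta_0$ in total. The function $\Delta\mapsto\Delta^{-1}\log(K+T\Delta^2)$ is decreasing, so for the remaining arms the first terms in (4) sum to at most
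$$CK\Delta_0^{-1}\log(K+K\log K)=\mathcal O\big(\sqrt{KT\log K}\big).\qquad∎$$
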